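\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\val}{val}
\allowdisplaybreaks

\def\mbb{\mathbb}
\def\mb{\mathbf}
\def\mc{\mathcal}

\begin{document}
\title{A Stretched-Exponential Lower Bound for Smooth Anonymous Consensus and Optimization over Fixed Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that smooth anonymous protocols need $2^{\Omega(N^{1/7})}$ rounds, in the worst case, to reach constant relative accuracy in averaging over fixed, strongly-connected \emph{directed} graphs with at most $N$ agents. The agents are deterministic and know their out-degrees and the network size, but have no identifiers and no labels on their links. Smooth means that the updates are differentiable in the data along the run with zero data. Memory, message length, negative and time-varying weights, and data-independent computations are unrestricted. The bound holds on graphs with in- and out-degrees at most two. It also holds for minimizing a sum of scalar quadratics over an interval, and for merely halving the disagreement while preserving unanimous data. Over undirected graphs, $O(N\ln N)$ rounds are known to suffice in the same model.
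\end{abstract}

\section{Introduction}\label{s1}
We study how the running time of distributed averaging and optimization grows with the number of agents, $n$, when the links are one-way. Xi and Khan,~\cite{XK}, give a projected subgradient method for directed graphs, D-DPS, with the same dependence on the iteration count as its undirected predecessor, and conclude that direction does not slow convergence. Their analysis, however, requires a surplus gain smaller than $(20+8n)^{-n}$. This leaves open whether a better design, with more auxiliary variables or better weights, could also match the undirected dependence on $n$. We show that no smooth anonymous design can. We first review what is known.

\textbf{Undirected Graphs:} Here the agents can build doubly stochastic weights from their degrees. The projected subgradient method,~\cite{NOP}, rests on such weights, and the survey~\cite{NOR} collects convergence times that are polynomial in $n$. With one extra variable, a negative weight, and knowledge of $n$, the linear protocol of Olshevsky,~\cite{O}, reduces the Euclidean averaging error by a constant factor in $O(n)$ rounds.

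\textbf{Directed Graphs:} Push-sum,~\cite{KDG}, corrects the imbalance of a directed graph by a division, and underlies Subgradient-Push,~\cite{NO}, and Push-DIGing,~\cite{NOS}. Ref.~\cite{MO} learns balancing weights instead. Surplus consensus,~\cite{CI}, combines weights chosen by the receivers with weights chosen by the senders, as do D-DPS and the AB/Push-Pull method,~\cite{XinK,PSXN}. The guarantees for these methods involve network constants that can be exponential in $n$. Fast protocols are known outside the smooth class. Propagating minima and maxima gives agreement in polynomial time,~\cite{CFN}. History trees, which test the received data for equality, give exact averages in linear time,~\cite{V,DV}.

\textbf{Lower Bounds:} Particular iterations are known to be exponentially slow in the worst case,~\cite{OT09,CFN}. The bounds of~\cite{LSY} are expressed through the spectral gap and the Perron vector of a prescribed weight matrix, so they do not exclude better weights. Closest to our work is that of Olshevsky and Tsitsiklis,~\cite{OT}. They linearize a smooth protocol with one scalar state per agent, obtain an $\Omega(n^2)$ bound on the undirected line, and ask how much can be gained from extra variables. None of these results gives an exponential bound when memory, negative weights, and learned weights are all allowed.

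Our main result, Theorem~\ref{thm}, covers every deterministic anonymous protocol whose updates are differentiable in the data along the run with zero data. For each large $k$, we construct a family of fixed directed graphs with $O(k^7)$ agents and degrees at most two. In fewer than $2^k$ rounds, no such protocol that preserves unanimous data can guarantee on this family to shrink the disagreement even by the factor $1-2^{-k/2}$. Two obstacles have to be overcome: (i) a weak link proves nothing by itself, since a protocol with signed weights can amplify a weak signal of known strength; and, (ii) the strength is hard to hide, since graphs that look alike to agents who know their out-degrees obey an exact conservation law. We violate this law on purpose and then repair each violation with another weak link. A repair may cause new violations, but an interpolation inequality shows that these die out like a subcritical branching process.

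Several of our tools are borrowed. The linearization is from~\cite{OT}, and views and indistinguishable agents are from~\cite{YK,BV}. Bounding the degree of a polynomial computed by an algorithm is a standard method,~\cite{NS,AS}, and the passage from a grid to an interval follows~\cite{EZ}. Our weak link is the familiar chain that returns to its start after each failed step. The new ingredient is the repair process.

\textbf{Notation:} Bold lowercase letters are vectors, $\mb{1}$ is the all-ones vector, and $[A]_{ij}$ is an entry of the matrix $A$. For $\mb{b}\in\mbb{R}^n$, we write $\overline{b}$ for the mean of its entries, $\|\mb{b}\|=\max_i|b_i|$, and $\osc(\mb{b})=\max_ib_i-\min_ib_i$.

\section{Problem Formulation and Protocols}\label{s2}
Let $\mc{G}$ be a fixed, strongly-connected directed graph on $n$ agents, without loops or parallel links. Agent $i$ has out-degree $d_i$ and in-neighbors $\mc{N}_i^{\rm in}$, and holds a datum $b_i\in[-1,1]$. We consider the following instance of constrained distributed optimization:
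\begin{align}
\mbox{P1}:\quad\mbox{minimize }\ \sum_{i=1}^n\tfrac12(x-b_i)^2,\quad\mbox{subject to }\ x\in[-1,1].\nonumber
\end{align}
Its solution is $\overline{b}$, so solving P1 is the same as averaging.

\subsection{Smooth Anonymous Protocols}
The \emph{view} of agent $i$ after $t$ rounds is defined by
\begin{align}
\nu_i^0=(n,d_i),\qquad\nu_i^{t+1}=\left(\nu_i^t,\{\!\{\nu_j^t:j\in\mc{N}_i^{\rm in}\}\!\}\right),\nonumber
\end{align}
where double braces denote a multiset. The view contains everything that an anonymous agent can learn by exchanging messages that do not involve the data. In particular, it determines the push-sum weight of the agent.

Each agent also keeps a real vector, $\mb{s}_i^t$, whose finite dimension may depend on $\nu_i^t$. It broadcasts its view and this entire vector in every round. The first coordinate of $\mb{s}_i^t$ is its estimate, $x_i^t$.

\begin{assump}[Anonymity]\label{asp1}
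The protocol is a family of maps, $\Phi_\nu$, indexed by views, and
\begin{align}\label{prot}
\mb{s}_i^0=\Phi_{\nu_i^0}(b_i),\qquad\mb{s}_i^{t+1}=\Phi_{\nu_i^{t+1}}\left(\mb{s}_i^t;(\mb{s}_j^t)_{j\in\mc{N}_i^{\rm in}}\right).
\end{align}
The in-neighbors are listed in a fixed order of their views, and each map is invariant under exchanging two in-neighbors with the same view.
\end{assump}

\begin{assump}[Smoothness]\label{asp2}
Each map in Eq.~\eqref{prot} is differentiable at the argument that it receives in the run with $\mb{b}=\mb{0}$.
\end{assump}

\noindent No regularity is required in the dependence on the view, and the derivatives may have any sign and size. Assumption~\ref{asp2} holds whenever the updates are linear in the data. It also permits nonlinear operations, such as the projection onto $[-1,1]$ of an iterate that is zero when $\mb{b}=\mb{0}$. Section~\ref{s4} gives examples.

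\subsection{Preliminaries}
We need two classical lemmas.

\begin{lem}\label{lem_poly}
Let $\phi$ be a real polynomial of degree at most $D$.
\begin{enumerate}[label=(\alph*)]
\item On an interval of length $l$, $\max|\phi'|\leq(2D^2/l)\max|\phi|$.
\item If $|\phi|\leq A$ on $[\frac12,1]$, then $|\phi(0)|\leq6^DA$.
\item If, in addition, $|\phi|\leq B$ on the complex disc $|z|\leq R$, where $R\geq6$, then $|\phi(0)|\leq A^{1-\omega}B^\omega$ with $\omega=\ln(3+2\sqrt2)/\ln R$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is Markov's inequality,~\cite{BE}. Put $\psi(\zeta)=\phi\left(\frac34+\frac18(\zeta+\zeta^{-1})\right)$. Then $|\psi|\leq A$ on $|\zeta|=1$, and $\psi(-3-2\sqrt2)=\phi(0)$. The maximum principle for $\zeta^{-D}\psi(\zeta)$ outside the unit disc gives (b). In (c) we also have $|\psi|\leq B$ on $|\zeta|=R$, and Hadamard's three-circles theorem applies.
\end{proof}

The second lemma is the equality case of Kraft's inequality. In a \emph{full} binary tree, every node has zero or two children.

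\begin{lem}\label{lem_kraft}
If finitely many positive integers $a_j$ satisfy $\sum_j2^{-a_j}=\mu$, with $\mu$ a positive integer, then they are the depths of the leaves of a forest of $\mu$ full binary trees.
\end{lem}
\begin{proof}
Work upwards from the largest depth, giving a parent to each pair of nodes. The number of nodes at depth $d$ is $2^d\mu-\sum_{a_j<d}2^{d-a_j}$. This is even for $d\geq1$ and equals $\mu$ for $d=0$.
\end{proof}

\section{Lower-Bound Analysis}\label{s3}
Throughout, $k$ is an integer larger than a suitable absolute constant, and
\begin{gather}
c=108,\quad\theta=2^{-c},\quad L=4k,\quad M=32k^3,\nonumber\\
K=(c+3)k(k+1),\quad D=2^k,\quad\delta=2^{-k}.\nonumber
\end{gather}
Let $q$ be the least power of two with $q\geq\max\{2^c,4L\}$. Thus $q=O(k)$, and we may assume that $q<2^k$ and $8M\leq2^k$. Let $\Gamma$ be the set of odd multiples of $2^{-L}$ in $[0,1]$.

We describe our graphs in a compact form. A \emph{system}, $\mc{S}$, consists of a finite set $H$ of \emph{sites}, a positive integer \emph{mass} $\mu_h$ for each site, row-stochastic matrices $Q_0,\ldots,Q_{K-1}$ on $H$, and a vector $\boldsymbol{\beta}\in\{0,1\}^H$. Two sites, $h_0$ and $h_1$, are marked, with $\beta(h_0)=0$ and $\beta(h_1)=1$. The index $\ell$ of $Q_\ell$ is its \emph{level}. A site $h$ \emph{points} to a site $y\neq h$ at level $\ell$ if $[Q_\ell]_{hy}>0$, and it \emph{rests} at that level if $[Q_\ell]_{hh}=1$. Sites are \emph{connected} if a chain of pointers joins them, directions being ignored.

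The \emph{flow} from $h$ to $y\neq h$ is $\mu_h\sum_\ell2^\ell[Q_\ell]_{hy}$. The \emph{excess} of $y$ is its inflow minus its outflow,
\begin{align}\label{excess}
\sigma(y)=\sum_{\ell=0}^{K-1}2^\ell\Big(\sum_{h\in H}\mu_h[Q_\ell]_{hy}-\mu_y\Big).
\end{align}
The excesses sum to zero.

A row is \emph{plain} if its entries are multiples of $1/q$. It is \emph{fine} if it has exactly two nonzero entries, both in $\Gamma$. Two fine rows of the same matrix are \emph{twins} if they have the same support, and their smaller entries lie in the same column and add up to $\frac12$. A system is \emph{admissible} if:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item the total mass is $2M$, and at most one site has mass larger than one;
\item every row is plain or fine, and the fine rows belong to sites of mass one and are partitioned into pairs of twins;
\item all sites are connected and all excesses are zero.
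\end{enumerate}

The proof has three steps. We first turn admissible systems into graphs on which any protocol acts, to first order, as one fixed polynomial in $Q_0,\ldots,Q_{K-1}$. We then build admissible systems by a sequence of moves, starting from a system in which $h_0$ and $h_1$ are isolated. Finally, we show that if the polynomial has degree less than $2^k$, then some sequence of moves preserves almost all of the disagreement between $h_0$ and $h_1$.

\subsection{From Systems to Graphs}
Given an admissible system, we construct a graph $\mc{G}(\mc{S})$. Each site $h$ is represented by $\mu_h$ agents, called its \emph{hubs}. Each hub owns $q$ \emph{tracks} at every level, and each track has a \emph{source} site.

\emph{Mixing.} A track is a sequence of $L+1$ agents, in layers $0,\ldots,L$. In each layer $j\geq1$, some disjoint pairs of tracks of the same level are matched. The layer-$j$ agent of a matched track receives one link from the layer-$(j-1)$ agent of each track in the pair. The layer-$j$ agent of an unmatched track receives two links from its own predecessor. Each of these links passes through a relay agent of its own, so there are no parallel links.

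Let $\mb{v}\in\mbb{R}^H$. Suppose that the first agent of each track with source $y$ holds $v(y)$, and that every later agent holds the mean of the values of its in-neighbors. We choose the sources and matchings so that, for all $\mb{v}$, the last agents of the $q$ level-$\ell$ tracks of any hub of $h$ have mean value
\begin{align}\label{mix}
(Q_\ell\mb{v})(h).
\end{align}
For a plain row, give source $y$ to $q[Q_\ell]_{hy}$ tracks and match none of them.

For a pair of twins, let the smaller entries be $z$ and $z'=\frac12-z$, in column $y$, and let $y'$ be the other column. Of the $2q$ tracks, give source $y$ to $q/2$ and source $y'$ to $3q/2$. Call the coefficient of $v(y)$ in the final value of a track its \emph{content}. Match one track with source $y$, in successive layers, to $L$ different tracks with source $y'$. These $L+1$ tracks end with contents
\begin{align}
\tfrac12,\ \tfrac14,\ \ldots,\ 2^{-L},\ 2^{-L}.\nonumber
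\end{align}
Of the others, $q/2-1$ have content one and the rest have content zero. Assign to the first hub $\lfloor qz\rfloor\leq q/2-1$ tracks of content one, together with the tracks given by the binary digits of $qz-\lfloor qz\rfloor$. Assign the remaining tracks of nonzero content to the second hub; their total content is $qz'$. Each hub now has at most $q/2+L\leq q$ tracks, and we complete both to $q$ with tracks of content zero. This achieves~\eqref{mix}.

\emph{Broadcast.} The number of level-$\ell$ tracks with source $y$ is $N_\ell(y)=q\sum_h\mu_h[Q_\ell]_{hy}$. Since $\sigma(y)=0$,
\begin{align}
\sum_{\ell=0}^{K-1}N_\ell(y)\,2^{-(K+\log_2q-\ell)}+\mu_y2^{-K}=\mu_y.\nonumber
\end{align}
By Lemma~\ref{lem_kraft}, there is a forest of full binary trees, rooted at the hubs of $y$, with $N_\ell(y)$ leaves at depth $K+\log_2q-\ell$ for each $\ell$, and with $\mu_y$ further \emph{spare} leaves at depth $K$. Direct the trees away from their roots. Identify the $N_\ell(y)$ leaves with the first agents of the level-$\ell$ tracks with source $y$.

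\emph{Collection.} The last agents of the level-$\ell$ tracks of a hub $u$ are the leaves of a complete binary tree, directed towards its root. The hub is the end of a directed path $u_{-1},u_0,\ldots,u_{K-1}=u$, where $u_{-1}$ is a spare leaf of its own site, a different one for each hub. The root of the level-$\ell$ tree sends to $u_\ell$. We call $u_0,\ldots,u_{K-1}$ the \emph{collectors} of $u$.

The \emph{type} of an agent is its role in this construction. The types are: non-root inner node of a broadcast tree, with its depth; spare leaf; track agent, with its level and layer; relay, with its level and layer; inner node of a collection tree, with its level and height; and collector, with its index.

\begin{lem}\label{lem_graph}
The graphs $\mc{G}(\mc{S})$ are strongly connected, have in- and out-degrees at most two, and all have the same number $n=O(k^7)$ of agents. The view $\nu_i^t$ depends only on $t$ and the type of $i$, and not on $\mc{S}$.
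\end{lem}
\begin{proof}
The degree bound is clear. The broadcast forests have $2M$ roots and $2M(Kq+1)$ leaves in total, which fixes their number of nodes. All other parts have fixed sizes, and $n=O(MKqL)=O(k^7)$. The type of an agent determines its out-degree and the multiset of types of its in-neighbors. The claim on views follows by induction on $t$.

Let each hub emit one unit of flow, and let each agent split what it sends equally among its out-links. Every level-$\ell$ track carries $2^{\ell-K}/q$. Every hub therefore receives $2^{-K}+\sum_\ell2^{\ell-K}=1$. This circulation is positive on all links, so every link lies on a directed cycle, and it remains to check weak connectivity. Every agent has a path to a hub. If $h$ points to $y$, then, by~\eqref{mix}, every hub of $h$ is reached from some hub of $y$. By (A3), every site points to another site. Hence the hubs of the one site that may have several are all joined to a common hub, and (A3) then joins all hubs.
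\end{proof}

Now fix a protocol satisfying Assumptions~\ref{asp1}, \ref{asp2}, and a time $T$. By the chain rule, the map $\mb{b}\mapsto\mb{x}^T=(x_i^T)_i$ has a Jacobian, $J$, at $\mb{b}=\mb{0}$ on each graph. Define the \emph{lift}, $\widetilde{\mb{v}}\in\mbb{R}^n$, of $\mb{v}\in\mbb{R}^H$ as follows. It equals $v(h)$ at the collectors of the hubs of $h$, and at every other agent it equals the mean over the in-neighbors. This is well defined because every cycle passes through a hub.

\begin{lem}\label{lem_nc}
There is a real polynomial $P$ of degree at most $T$, in $K$ noncommuting variables, such that
\begin{align}\label{nc}
(J\widetilde{\mb{v}})_u=\left(P(Q_0,\ldots,Q_{K-1})\mb{v}\right)(h)
\end{align}
for every admissible system, every $\mb{v}\in\mbb{R}^H$, and every hub $u$ of every site $h$.
\end{lem}
\begin{proof}
In the run with $\mb{b}=\mb{0}$, the state of an agent depends only on its view. By Lemma~\ref{lem_graph}, the partial derivatives of the maps in Eq.~\eqref{prot} along this run depend only on the time and the types involved. For two in-neighbors of the same type these derivatives are equal, by the symmetry in Assumption~\ref{asp1}.

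We claim that each coordinate of the derivative of $\mb{s}_i^t$, in the direction $\widetilde{\mb{v}}$, is the $i$th entry of the lift of $W\mb{v}$. Here $W$ is a polynomial in $Q_0,\ldots,Q_{K-1}$, of degree at most $t$, whose coefficients depend only on $t$, the coordinate, and the type of $i$. This is clear for $t=0$. In the inductive step, the contribution of the agent's own state has the required form. If $i$ is not a collector, all its in-neighbors have one type, and the sum of a lift over them is the in-degree times the same lift at $i$. If $i=u_\ell$, with $u$ a hub of $h$, then the lift of $W\mb{v}$ at its two in-neighbors equals $(W\mb{v})(h)$ and, by~\eqref{mix}, $(Q_\ell W\mb{v})(h)$. These are the $i$th entries of the lifts of $W\mb{v}$ and $Q_\ell W\mb{v}$. This proves the claim, and Eq.~\eqref{nc} is the case of a hub.
\end{proof}

For any system, admissible or not, we define
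\begin{align}\label{val}
\val(\mc{S})=(P\boldsymbol{\beta})(h_1)-(P\boldsymbol{\beta})(h_0),
\end{align}
where $P$ is evaluated at the matrices of $\mc{S}$. This number does not depend on the masses, nor on the rows of sites that cannot be reached from $h_0$ or $h_1$ by following pointers.

\subsection{Construction of the Hard Systems}
The construction in this subsection does not depend on the protocol. A \emph{stage} is a system with all masses equal to one, together with an integer $\lambda$, a site $*$ called the \emph{sink}, and a set of other sites called \emph{open}. The remaining sites are \emph{settled}. The open sites are those whose excess is still to be repaired. In the initial stage, $H=\{h_0,h_1,*\}$, all $Q_\ell$ equal the identity, $\beta(*)=0$, the sites $h_0,h_1$ are open, and $\lambda=0$.

Unless we say otherwise, a new site is settled, has mass one and $\beta=0$, and rests at every level.

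\emph{Ladders.} A ladder from a site $a$ to a site $a'$ has a \emph{bottom level} $\kappa$ and probabilities $\theta_1,\ldots,\theta_{k+1}\in[0,1]$. It adds $k$ new sites, the \emph{gates} $g_1,\ldots,g_k$, with $\beta(g_i)=\beta(a)$. Put $g_0=a$, $g_{k+1}=a'$, and $\ell_i=\kappa+c(k+1-i)$. For $i=1,\ldots,k+1$, the row of $g_{i-1}$ at level $\ell_i$ is set to
\begin{align}\label{ladder}
\theta_i\ \mbox{ in column }g_i,\qquad1-\theta_i\ \mbox{ in column }a.
\end{align}
Suppose that the probabilities are $(\theta,\ldots,\theta,z)$. Through the rows~\eqref{ladder}, the gate $g_i$ then has inflow $\theta2^{\ell_i}=2^{\ell_{i+1}}$ and the same outflow. Hence these rows only move an excess of $z2^\kappa$ from $a$ to $a'$.

\emph{Outcomes.} A move adds one or two ladders to a stage. In a \emph{good} outcome of the move, the first ladder and the second, if present, have the respective probabilities
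\begin{align}\label{good}
(\theta,\ldots,\theta,z),\qquad(\theta,\ldots,\theta,z-\tfrac12),
\end{align}
for some $z\in\Gamma\cap[\frac12,1]$. In a \emph{bad} outcome, all the probabilities are arbitrary elements of $\Gamma$, and $\lambda$ increases by $(c+3)k$ after the move. The move is a drain if there is an open site, and a closing otherwise.

\emph{Drain.} Let $a$ be the first open site in order of creation. Add a ladder from $a$ to $*$ with bottom level $\lambda+k$. At every level below $\lambda$, give each gate the same row as $a$. After a good outcome, $a$ and the gates are settled. After a bad outcome, they are open.

\emph{Closing.} List the sites of negative excess as $y_1,\ldots,y_m$. Add sites $p,p',r_1,\ldots,r_m$, a first ladder from $*$ to $p$, and a second ladder from $p$ to $*$, both with bottom level $\kappa=\lambda+2k$. Let $H'$ be the resulting set of sites, and put
\begin{align}
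\mu=2M+1-|H'|,\qquad Y=\mu\,2^{\lambda+k+1}.\nonumber
\end{align}
To let a site \emph{send} an amount $\varphi$ to $y$, where $q\varphi$ is a nonnegative integer, we move $1/q$ from its diagonal entry to column $y$ at each level that occurs in the binary expansion of $q\varphi$. This creates a flow of $\varphi$. The new sites are linked as follows.
\begin{itemize}
\item The site $p$ sends $Y$ to $p'$, and $2^{\kappa-1}-Y$ to $*$.
\item The row of $p'$ at level $\lambda+k+1$ has a one in column $r_1$.
\item Each $r_j$ sends $|\sigma(y_j)|$ to $y_j$, and $Y-\sum_{i\leq j}|\sigma(y_i)|$ to $r_{j+1}$. Here $r_{m+1}=*$, and $\sigma$ is the excess before the move.
\end{itemize}
After a good outcome, $p'$ receives mass $\mu$, the process stops, and the system is called \emph{final}. After a bad outcome, $p'$ keeps mass one; the sites $*$, $p$, $p'$ and the $2k$ gates become open; and a new site is added to serve as the sink.

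\emph{Companions.} At the end of every move except a good closing, each site that acquired fine rows in the move receives one new \emph{companion} site. At the corresponding levels, the rows of the companion are the twins of those rows.

We call a sequence of moves from the initial stage \emph{short} if at most $k$ of its outcomes are bad. For a settled site $y$, let $w(y)$ be the sum of $2^\ell$ over the levels $\ell$ at which some open site points to $y$.

\begin{lem}\label{lem_book}
Along a short sequence, every move is well defined, there are at most $3k^2$ moves, and $|H|\leq M$. Every stage has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Condition (A2) holds. The sink rests at all levels and is pointed to only at levels at most $\lambda+k$.
\item At levels $\ell\geq\lambda$, open sites rest and are not pointed to.
\item Each settled site is connected to the sink or to an open site.
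\item Each settled site $y$ satisfies
\begin{align}\label{buffer}
\sigma(y)+(M-|H|)\,w(y)\leq0.
\end{align}
\end{enumerate}
If the sequence ends with a good closing, the final system is admissible.
\end{lem}
\begin{proof}
We use induction on the number of moves. The initial stage has all four properties. We first record how a move affects a site $y$ that is already settled. In a drain, the new rows that point to $y$ are copies of rows of the open site $a$, or twins of such copies. Therefore:
\begin{enumerate}[label=(\roman*)]
\item each site added by a drain raises $\sigma(y)$ by at most $w(y)$, and $w(y)$ does not increase.
\end{enumerate}
Before a closing, $\sigma(y)\leq0$ by (d), and the definition of the move gives:
\begin{enumerate}[label=(\roman*),start=2]
\item after a closing, the previously settled sites and $r_2,\ldots,r_m$ have $\sigma=w=0$.
\end{enumerate}
In particular, a settled site with $\sigma=w=0$ keeps these values.

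\emph{Sizes.} A bad outcome creates at most $2k+3$ open sites, and a good drain removes one. The number of moves is thus at most $2+k(2k+3)+k+1\leq3k^2$. Apart from the $r_j$, a move adds at most $4k+5$ sites, so there are at most $3+3k^2(4k+5)\leq15k^3$ such sites. By (i) and (ii), each site occurs in the list of at most one closing, and among the $r_j$ only $r_1$ can occur in a later list. Hence there are at most $15k^3+k+1$ sites $r_j$ in all, and $|H|\leq M$.

\emph{Drain.} By (b), the site $a$ rests at the level $\ell_1$ at which its row is replaced. The move uses levels at most $\lambda+(c+1)k$. These are below $\lambda+(c+3)k\leq K$, and so are below the new $\lambda$ if the outcome is bad. Properties (a)--(c) follow from the definition, all ladder probabilities being positive. For previously settled sites, (i) preserves~\eqref{buffer}. Companions have no inflow, so they satisfy it too.

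It remains to consider the gates and $a$ after a good outcome. The gates are balanced at levels $\ell\geq\lambda$, have no inflow at lower levels, and have $w=0$. The ladder contributes $-z2^{\lambda+k}$ to $\sigma(a)$. Its last row has the smaller entry $1-z$ in column $a$, so the twin of that row contributes $(z-\frac12)2^{\lambda+k}$. By (b), all other contributions come from levels below $\lambda$. They total at most $|H|2^\lambda$, and $w(a)\leq2^\lambda$. The left side of~\eqref{buffer} for $a$ is thus at most $M2^\lambda-2^{\lambda+k-1}\leq0$.

\emph{Closing.} There is no open site, so by (c) all sites are connected, and the sink has positive excess. By (d), it is the only such site. Using (a) and $M<\mu\leq2M$, we obtain
\begin{align}
0<\sum_{j=1}^m|\sigma(y_j)|=\sigma(*)\leq M2^{\lambda+k+1}\leq Y\leq2^{\kappa-1}.\nonumber
\end{align}
Thus $m\geq1$, and all amounts sent lie in $[0,2^{\kappa-1}]$. By (A2), they are multiples of $1/q$. They use levels below $\kappa+k$, whereas the ladder row of $p$ is at level $\kappa+ck$, so the definitions do not conflict. All levels used are below $\lambda+(c+3)k\leq K$.

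After a bad outcome, (a)--(c) are immediate. By (ii), we need to check (d) only for the companions, which have no inflow, and for $r_1$. We have $\sigma(r_1)=(1-\mu)2^{\lambda+k+1}$ and $w(r_1)=2^{\lambda+k+1}$, so~\eqref{buffer} follows from $\mu>M$.

After a good outcome, the total mass is $2M$. The last rows of the two ladders are twins, since their smaller entries, $1-z$ and $z-\frac12$, are both in column $*$. All other new rows are plain. The two ladders together move an excess of $2^{\kappa-1}$ from $*$ to $p$, which is the total amount that $p$ sends. The site $p'$ has inflow $Y$ and outflow $\mu2^{\lambda+k+1}=Y$, and so does $r_1$. Together with (ii), this shows that every site other than $*$ has zero excess. The excess of $*$ then vanishes as well. All sites are connected, so the system is admissible.
\end{proof}

We define $\mc{F}_k$ to be the finite family of graphs $\mc{G}(\mc{S})$, where $\mc{S}$ ranges over the final systems of short sequences.

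\subsection{The Effect of One Move}
From now on $T<2^k$. Let $R=2^{100k}$ and
\begin{align}\label{omega}
\omega=\frac{\ln(3+2\sqrt2)}{\ln R}<\frac{1}{39k}.
\end{align}
The next lemma says that $|\val|$ can drop noticeably in all good outcomes of a move only if it grows by a much larger factor in some bad outcome.

\begin{lem}\label{lem_move}
Let $\mc{S}$ be a stage reached by a short sequence, and let $A$ be the largest $|\val|$ over the good outcomes of the next move.
\begin{enumerate}[label=(\alph*)]
\item We have $|\val(\mc{S})|\leq e^{2D}A$.
\item Suppose that fewer than $k$ bad outcomes have occurred, and let $B$ be the largest $|\val|$ over the bad outcomes of the next move. Then $|\val(\mc{S})|\leq e^{5\delta}A^{1-\omega}B^\omega$.
\end{enumerate}
\end{lem}
\begin{proof}
No site points to the new companions or to a new sink, so we may omit them. The matrices of all outcomes are then the same, except for the ladder probabilities. We allow these to take any values in $[0,1]$.

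\emph{Step 1: a change of variables.} For a ladder from $a$ to $a'$, put $\pi_0=1$ and $\pi_i=\theta_1\cdots\theta_i$. As the probabilities range over $[0,1]^{k+1}$, the vector $(\pi_1,\ldots,\pi_{k+1})$ ranges over
\begin{align}
\Delta=\{1\geq\pi_1\geq\cdots\geq\pi_{k+1}\geq0\}.\nonumber
\end{align}
For a vector $\mb{v}$ on the sites, replace $v(g_i)$ by $\xi_i=\pi_iv(g_i)$, for $0\leq i\leq k$; note that $\xi_0=v(a)$. In these coordinates, the rows~\eqref{ladder} act by
\begin{align}
\xi_{i-1}&\leftarrow\xi_i+(\pi_{i-1}-\pi_i)\,v(a),\qquad1\leq i\leq k,\nonumber\\
\xi_k&\leftarrow\pi_{k+1}v(a')+(\pi_k-\pi_{k+1})\,v(a).\label{affine}
\end{align}
A row copied from $a$ acts by $\xi_i\leftarrow\pi_i(Q_\ell\mb{v})(a)$, and a resting gate keeps its $\xi_i$. No other row involves the gates. The vector $\boldsymbol{\beta}$ has $\xi_i=\pi_i\beta(a)$. All these coefficients are affine in the $\pi_i$. Consequently, $\val$ after the move is a polynomial $F$, of total degree at most $T+1\leq D$, in the $\pi_i$ of the one or two ladders. The same formulas define $F$ for all real arguments.

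Suppose that $\pi_{k+1}=0$ for the first ladder. The coordinates of the old sites and of the gates of this ladder then evolve without reference to any others. Moreover, every level preserves the relations $\xi_i=\pi_iv(a)$. For the ladder levels, this follows from Eq.~\eqref{affine}, which also leaves $v(a)$ unchanged. For the copied rows it holds by definition. At all other levels, $a$ and its gates rest, by Lemma~\ref{lem_book}(a),(b). Starting from $\boldsymbol{\beta}$, the old coordinates therefore evolve exactly as in $\mc{S}$. Hence $F=\val(\mc{S})$, whatever the other arguments are.

For real $z$, let $\boldsymbol{\pi}(z)$ consist of the vector $(\theta,\ldots,\theta^k,z\theta^k)$ for the first ladder, and of $(\theta,\ldots,\theta^k,(z-\frac12)\theta^k)$ for the second, if present. The polynomial $\phi(z)=F(\boldsymbol{\pi}(z))$ has degree at most $D$, and
\begin{align}\label{phi0}
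\phi(0)=\val(\mc{S}).
\end{align}

\emph{Step 2: the good outcomes.} By~\eqref{good}, $|\phi|\leq A$ on $\Gamma\cap[\frac12,1]$. Every point of $[\frac12,1]$ is within $2^{-L}$ of this set. By Lemma~\ref{lem_poly}(a), the maximum $A'$ of $|\phi|$ on $[\frac12,1]$ satisfies $A'\leq A+4D^22^{-L}A'\leq A+\delta A'$. Thus
\begin{align}\label{Abound}
A'\leq A/(1-\delta)\leq e^{2\delta}A.
\end{align}
Part (a) follows from Eq.~\eqref{phi0} and Lemma~\ref{lem_poly}(b), since $6^De^{2\delta}\leq e^{2D}$.

\emph{Step 3: the bad outcomes.} As a function of the at most $2k+2$ probabilities, $\val$ is a polynomial of degree at most $D$. It is bounded in absolute value by $B$ when they all lie in $\Gamma$. Apply Lemma~\ref{lem_poly}(a) to each partial derivative on the unit cube. Since $(2k+2)2D^22^{-L}\leq\delta$, the argument of Step 2 gives the bound $e^{2\delta}B$ on the whole cube. Therefore $|F|\leq e^{2\delta}B$ whenever the vector of each ladder lies in $\Delta$.

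Let $\tau=2^{-4k}$ and $Z=\tau\theta^{-k}=2^{104k}$, and fix $z\in[0,Z]$. Let $\boldsymbol{\pi}^\circ$ consist of $(1,\ldots,1,\frac12)$ for each ladder, and consider the point $(1-s)\boldsymbol{\pi}(z)+s\boldsymbol{\pi}^\circ$, with $s\in[2\tau,1]$. For each ladder, the first $k$ coordinates of this point are nonincreasing and lie in $[s,1]$. The last is within $\tau$ of $s/2$, and so lies in $[0,s]$. Hence the vector of each ladder is in $\Delta$.

The restriction of $F$ to this line is therefore bounded by $e^{2\delta}B$ for $s\in[2\tau,1]$. We apply Lemma~\ref{lem_poly}(a) on $[0,1]$ as before, now with $2\tau\cdot2D^2\leq\delta$, and evaluate at $s=0$. This gives
\begin{align}
|\phi(z)|\leq e^{4\delta}B,\qquad z\in[0,Z].\nonumber
\end{align}
Repeated use of Lemma~\ref{lem_poly}(a) yields $|\phi^{(j)}(0)|\leq(2D^2/Z)^je^{4\delta}B$. Summing the Taylor series, we find for complex $|z|\leq R$ that
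\begin{align}\label{Bbound}
|\phi(z)|\leq e^{2D^2R/Z}e^{4\delta}B\leq e^{5\delta}B.
\end{align}
Part (b) follows from Eqs.~\eqref{phi0}--\eqref{Bbound} and Lemma~\ref{lem_poly}(c).
\end{proof}

\subsection{Persistence of the Disagreement}
We now combine the moves. Let $\gamma=P(1,\ldots,1)$. This is $\val$ of the initial stage. By Lemma~\ref{lem_nc} with $\mb{v}=\mb{1}$, it also equals $(J\mb{1})_u$ at every hub of every graph in $\mc{F}_k$.

\begin{lem}\label{lem_all}
Some short sequence has a final system $\mc{S}$ with
\begin{align}
|\val(\mc{S})|\geq|\gamma|\exp\left(-21k^22^{-k}\right).\nonumber
\end{align}
\end{lem}
\begin{proof}
Let $\rho>0$ be any upper bound on $|\val|$ over these final systems, and put $E(\mc{S})=\ln\max\{1,|\val(\mc{S})|/\rho\}$. We claim that a system reached after $3k^2-t$ moves, of which $k-j$ are bad, with $t,j\geq0$, satisfies
\begin{align}\label{rec}
E(\mc{S})\leq2D\binom{t}{j+1}\omega^j+5\delta t.
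\end{align}
We use induction on $t$. A final system has $E=0$. Otherwise the sequence can be continued by a good outcome, so $t\geq1$ by Lemma~\ref{lem_book}. If $j=0$, Lemma~\ref{lem_move}(a) gives $E(\mc{S})\leq2D+2D(t-1)+5\delta(t-1)$, as required. If $j\geq1$, Lemma~\ref{lem_move}(b) gives
\begin{align}
E(\mc{S})\leq{}&(1-\omega)\,2D\binom{t-1}{j+1}\omega^j\nonumber\\
&+\omega\,2D\binom{t-1}{j}\omega^{j-1}+5\delta t,\nonumber
\end{align}
and Pascal's rule proves~\eqref{rec}.

For the initial stage, $t=3k^2$ and $j=k$. By Eq.~\eqref{omega},
\begin{align}
\binom{3k^2}{k+1}\omega^k\leq3k\,(3ek\omega)^k\leq3k\,4^{-k}.\nonumber
\end{align}
Hence $E\leq6k2^{-k}+15k^22^{-k}\leq21k^22^{-k}$, that is, $|\gamma|\leq\rho\exp(21k^22^{-k})$. The lemma follows on taking the infimum over $\rho$.
\end{proof}

\begin{theorem}\label{thm}
There are absolute constants $C$ and $k_0$ such that the following holds for every $k\geq k_0$. The graphs in $\mc{F}_k$ are strongly connected, have in- and out-degrees at most two, and have the same number $n\leq Ck^7$ of agents. Let a protocol satisfy Assumptions~\ref{asp1}, \ref{asp2}, and let $T<2^k$ and $\varepsilon\in(0,1]$.
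\begin{enumerate}[label=(\alph*)]
\item Suppose that, on every graph in $\mc{F}_k$, the protocol gives $\mb{x}^T=\mb{b}$ whenever all the data are equal. Then there are a graph in $\mc{F}_k$ and data with $\|\mb{b}\|\leq\varepsilon$ such that
\begin{align}
\osc(\mb{x}^T)>\left(1-2^{-k/2}\right)\osc(\mb{b})>0.\nonumber
\end{align}
\item Without any further hypothesis, there are a graph in $\mc{F}_k$ and data with $\|\mb{b}\|\leq\varepsilon$ that violate
\begin{align}\label{goal}
\left\|\mb{x}^T-\overline{b}\,\mb{1}\right\|\leq\tfrac14\|\mb{b}\|.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
The properties of the graphs follow from Lemmas~\ref{lem_graph} and~\ref{lem_book}. Take the graph $\mc{G}(\mc{S})$, with $\mc{S}$ from Lemma~\ref{lem_all}. The lift $\widetilde{\boldsymbol{\beta}}$ has entries in $[0,1]$ and attains both endpoints. By Eqs.~\eqref{nc} and~\eqref{val},
\begin{align}\label{osc}
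\osc(J\widetilde{\boldsymbol{\beta}})\geq|\val(\mc{S})|\geq|\gamma|\exp\left(-21k^22^{-k}\right).
\end{align}
The exponential factor exceeds $1-2^{-k/2}$ for large $k$.

In (a), the hypothesis gives $\mb{x}^T=\mb{0}$ at $\mb{b}=\mb{0}$, and $\gamma=1$. For $\mb{b}=\eta\widetilde{\boldsymbol{\beta}}$, we have $\mb{x}^T=\eta J\widetilde{\boldsymbol{\beta}}+o(\eta)$. The claim follows from~\eqref{osc} for all small $\eta>0$.

For (b), suppose that~\eqref{goal} holds on this graph whenever $\|\mb{b}\|\leq\varepsilon$. Differentiating at zero gives $\|J\mb{b}-\overline{b}\,\mb{1}\|\leq\frac14\|\mb{b}\|$ for all $\mb{b}$. The choice $\mb{b}=\mb{1}$ yields $\gamma\geq\frac34$, and the choice $\mb{b}=\widetilde{\boldsymbol{\beta}}$ yields $\osc(J\widetilde{\boldsymbol{\beta}})\leq\frac12$. This contradicts~\eqref{osc}.
\end{proof}

\subsection{Convergence Time}
Let $T^*(N)$ be the least $T$ for which some protocol satisfying Assumptions~\ref{asp1}, \ref{asp2} solves P1 to the accuracy~\eqref{goal}, for all data and on all strongly-connected directed graphs with at most $N$ agents.

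\begin{cor}\label{cor}
We have $2^{\Omega(N^{1/7})}\leq T^*(N)\leq3N^{N+2}$. If only undirected graphs are allowed, the corresponding time is $O(N\ln N)$.
\end{cor}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm}(b) with $k=\lfloor(N/C)^{1/7}\rfloor$.

The upper bound is the standard estimate for push-sum. Let $B$ be the column-stochastic matrix in which agent $j$ gives weight $1/(d_j+1)$ to itself and to each out-neighbor. Put $\mb{w}^t=B^t\mb{1}$ and $x_i^t=(B^t\mb{b})_i/w_i^t$. Then $\osc(\mb{x}^t)$ is nonincreasing, and $x_i^{t+n}$ is a convex combination of the $x_j^t$ with coefficients $[B^n]_{ij}w_j^t/w_i^{t+n}$. All entries of $B^n$ are at least $n^{-n}$, and the entries of $\mb{w}^t$ sum to $n$. Hence some $j$ has a coefficient of at least $n^{-n-1}$ for every $i$. After $3n^{n+2}$ rounds, $\osc(\mb{x}^t)\leq e^{-3}\osc(\mb{b})\leq\frac14\|\mb{b}\|$. Since $\overline{b}=\sum_jw_j^tx_j^t/n$ lies between the extreme estimates,~\eqref{goal} follows.

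On a connected undirected graph, Theorem 2.1 of~\cite{O} gives a linear protocol, using only degrees and $n$, whose squared Euclidean error after $t$ rounds is at most $2(1-\frac1{9n})^t$ times the initial one. It achieves~\eqref{goal} in $O(n\ln n)$ rounds.
\end{proof}

Thus $T^*(N)=2^{N^{\Theta(1)}}$. In particular, no smooth anonymous protocol reaches the accuracy~\eqref{goal} in polynomial or quasi-polynomial time on all directed graphs.

\section{Examples and Limitations}\label{s4}
On P1, the D-DPS algorithm of~\cite{XK} takes the form
\begin{align}
x_i^{t+1}&=\mc{P}_{[-1,1]}\Big[\sum_j[A]_{ij}x_j^t+\epsilon y_i^t-\alpha_t(x_i^t-b_i)\Big],\nonumber\\
y_i^{t+1}&=x_i^t-\sum_j[A]_{ij}x_j^t+\sum_j[B]_{ij}y_j^t-\epsilon y_i^t,\nonumber
\end{align}
where $\mc{P}$ is the projection, $A$ is row-stochastic, $B$ is column-stochastic, and $x_i^0=y_i^0=0$. When $\mb{b}=\mb{0}$, all iterates vanish, and the projection is the identity near zero. Both assumptions therefore hold, provided that the weights, the gain $\epsilon$, and the step-sizes are functions of the views, which include $n$ and the time. Under the same proviso, they hold for the methods of~\cite{KDG,NO,NOS,MO,CI,XinK,PSXN}, which are linear in the data on the quadratics of P1. They continue to hold if one adds momentum, inner consensus loops, further surplus variables, or a data-independent phase in which the weights are learned. None of these modifications can give a polynomial worst-case bound.

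Neither assumption can be dropped. Without smoothness, the agents can agree on the largest datum in $n-1$ rounds, and can compute the exact average in $O(n)$ rounds,~\cite{V}. With identifiers, they can flood all the data in $n-1$ rounds by updates that are linear in the data, and private randomness supplies identifiers with high probability. Our model also excludes labels on the links, and parameters that a designer tunes to the individual graph. Finally, Theorem~\ref{thm} concerns relative accuracy, as does~\cite{OT}. For protocols that are linear in the data, the scale of $\mb{b}$ is immaterial. For nonlinear ones, the hard data may be very small, and we claim nothing about a fixed absolute tolerance. The result is asymptotic, and our constants are far too large for a numerical illustration.

\section{Conclusions}\label{s5}
We have shown that smooth, deterministic, anonymous protocols need $2^{\Omega(N^{1/7})}$ rounds in the worst case to reach constant relative accuracy in consensus, averaging, or quadratic optimization over \emph{fixed directed} graphs with at most $N$ agents and degrees at most two. The bound allows arbitrary memory, signed weights, and data-independent learning of the network. Within this class, the gap between the directed and the undirected theory is therefore inherent. It remains open to determine the exponent of $N$ in $\ln T^*(N)$, which Corollary~\ref{cor} places between $1/7$ and $1$, and to find how much graph-specific advice a smooth protocol needs in order to run in polynomial time.

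\begin{thebibliography}{99}
\bibitem{XK} C. Xi and U. A. Khan, ``Distributed subgradient projection algorithm over directed graphs,'' arXiv:1602.00653, 2016.
\bibitem{NOP} A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{NOR} A. Nedi\'c, A. Olshevsky, and M. G. Rabbat, ``Network topology and communication-computation tradeoffs in decentralized optimization,'' \emph{Proc. IEEE}, vol. 106, 2018.
\bibitem{O} A. Olshevsky, ``Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control,'' arXiv:1411.4186, 2014.
\bibitem{KDG} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE FOCS}, 2003.
\bibitem{NO} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
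\bibitem{NOS} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{MO} A. Makhdoumi and A. Ozdaglar, ``Graph balancing for distributed subgradient methods over directed graphs,'' in \emph{Proc. IEEE CDC}, 2015.
\bibitem{CI} K. Cai and H. Ishii, ``Average consensus on general strongly connected digraphs,'' \emph{Automatica}, vol. 48, 2012.
\bibitem{XinK} R. Xin and U. A. Khan, ``A linear algorithm for optimization over directed graphs with geometric convergence,'' arXiv:1803.02503, 2018.
\bibitem{PSXN} S. Pu, W. Shi, J. Xu, and A. Nedi\'c, ``Push-pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{CFN} B. Charron-Bost, M. F\"ugger, and T. Nowak, ``Multidimensional asymptotic consensus in dynamic networks,'' arXiv:1611.02496, 2016.
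\bibitem{V} G. Viglietta, ``History trees and their applications,'' arXiv:2404.02673, 2024.
\bibitem{DV} G. A. Di Luna and G. Viglietta, ``Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability,'' arXiv:2611.01761, 2026.
\bibitem{OT09} A. Olshevsky and J. N. Tsitsiklis, ``Convergence speed in distributed consensus and averaging,'' \emph{SIAM J. Control Optim.}, vol. 48, 2009.
\bibitem{LSY} L. Liang \emph{et al.}, ``Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm,'' arXiv:2312.04928, 2023.
\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.
\bibitem{YK} M. Yamashita and T. Kameda, ``Computing on anonymous networks: Part I---Characterizing the solvable cases,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 7, 1996.
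\bibitem{BV} P. Boldi and S. Vigna, ``Fibrations of graphs,'' \emph{Discrete Math.}, vol. 243, 2002.
\bibitem{NS} N. Nisan and M. Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Comput. Complexity}, vol. 4, 1994.
\bibitem{AS} Y. Arjevani and O. Shamir, ``On the iteration complexity of oblivious first-order optimization algorithms,'' in \emph{Proc. ICML}, 2016.
\bibitem{EZ} H. Ehlich and K. Zeller, ``Schwankung von Polynomen zwischen Gitterpunkten,'' \emph{Math. Z.}, vol. 86, 1964.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\end{thebibliography}

\end{document}
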